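# The Penalty Function Method in Linear Optimal Control Can Follow Any Slowly Oscillating Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** For linear optimal control problems with state constraints, the quadratic penalty method is known to converge along a subsequence. This paper asks what the whole family of penalized solutions can do. For each $d$ we construct one system with constant coefficients, a linear cost, linear state constraints and a polyhedral control set. Given any slowly oscillating curve $\Gamma(s)$ in $[0,1]^d$, the initial state can be chosen so that the problem is strictly feasible and $d$ fixed coordinates of the penalized trajectories, read at one fixed time, differ from $\Gamma(s)$ by $o(1)$ as the penalty factor $s$ tends to infinity. The subsets of the cube that occur as limit sets of these coordinates are therefore exactly the nonempty compact connected ones. Two examples illustrate the results.

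**Key words:** Optimal control, state constraints, penalty function, limit set, chattering

**AMS classification index:** 49N05, 49M37, 90C05

## 1. Introduction

The penalty function method replaces a constraint by a charge for its violation and lets the charge grow. The idea goes back to Courant (cf. [7]), and Russell applied it to state constraints (cf. [14]). Xing proved that the penalized solutions of a control-affine problem have a subsequence converging weakly to an optimal control, and that they exist when the system is linear and the cost is convex (cf. [15]). Linear problems with a linear cost lie in both classes, and they can have many optimal controls. Is the subsequence needed for them? If it is, which sets of optimal solutions can the method visit?

For linear programs in finitely many variables, and for many convex ones, penalty paths converge to a distinguished solution (cf. [1, 3]). Divergent central paths are known in smooth convex optimization, but they come from specially constructed functions (cf. [5]). We have not found a published description of the possible limit sets in optimal control. We show that, even with constant linear data and strict feasibility, finitely many state coordinates of the penalized solutions can follow any bounded slowly oscillating curve, after scaling it into the unit cube.

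The closest results in spirit concern Gibbs states, where a parameter selects one scale of a hierarchical structure and the zero-temperature limit set can be prescribed (cf. [6, 10]). Our construction also borrows several ideas:

- the self-similar chattering arcs of Fuller (cf. [9, 16]);
- infinitely many computation steps in finite time (cf. [2]), and computation by piecewise affine maps (cf. [11]);
- the use of rapidly decreasing weights or linear inequalities to make an optimization problem carry out a given recursion (cf. [4, 8], and [12] for a related embedding in model predictive control).

Section 2 proves that the penalty method can track the slowly varying orbits of any piecewise affine map, and deduces the results on curves and limit sets. Section 3 gives two examples.

## 2. Theoretical Results

We study the problem

$$\min J(u)=\min\int_{-2}^{2}(a^Tx+b^Tu)\,dt \tag{2.1}$$

subject to

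$$\dot x=Ax+Bu,\quad x(-2)=x_I,\quad x(2)=x_T,\quad u(t)\in U, \tag{2.2}$$

$$D_ix(t)\ge 0,\quad i=1,\dots,m. \tag{2.3}$$

All coefficients are constant, and $U$ is a compact convex polytope. The problem is *strictly feasible* if some control satisfies (2.2) and makes (2.3) strict on all of $[-2,2]$. With $g_-=\max(-g,0)$, the penalized problem is

$$P^s=\min P(u,s)=\min\Big[J(u)+\frac s2\sum_{i=1}^m\int_{-2}^2(D_ix)_-^2\,dt\Big] \tag{2.4}$$

subject to (2.2). By weak compactness it has a solution whenever (2.2) can be satisfied (cf. [15]).

A *penalty path* is any family $u^s$ satisfying (2.2) and $P(u^s,s)\le P^s+O(1/s)$. Every choice of exact solutions is a penalty path. A *system* consists of all the data except $x_I$, together with $d$ distinguished state coordinates. Their values at $t=0$ form a vector $\theta(u)\in R^d$, which is weakly continuous in $u$.

A map is *piecewise affine* if each component is a difference of two maxima of finitely many affine functions. This class is closed under linear combinations, maxima and minima.

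**Theorem 2.1:** Let $F:[0,1]^N\to[0,1]^N$ be piecewise affine and let $d\le N$. There exist a system, a number $\kappa>0$ and an affine map $\xi\mapsto x_I(\xi)$ such that the following hold for every $\xi\in[0,1]^N$.

(a) Problem (2.1) - (2.3) is strictly feasible, and every point of $[0,1]^d$ equals $\theta(u)$ for some optimal control $u$.

(b) Let $\gamma_n$ consist of the first $d$ coordinates of $F^n(\xi)$. If $\gamma_{n+1}-\gamma_n\to0$, then every penalty path satisfies

$$\lim_{s\to\infty}\big[\theta(u^s)-\gamma_{\lfloor\kappa\log s\rfloor}\big]=0 .$$

If $F$ has rational coefficients, the system and the map $x_I(\cdot)$ can be given algebraic coefficients.

**Proof:** A chattering arc will cut $[-1,0)$ into infinitely many intervals, on which linear constraints force successive iterations of $F$. One further group of constraints will be violated in a small window around $t=0$. Its penalty will be least when $\theta$ agrees with the iterate computed at the scale of that window.

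Inequalities and absolute values of vectors are taken componentwise, $\|\cdot\|$ is the $\ell^1$ norm, and $\mathbf 1$ is a vector of ones. The letter $C$ denotes positive constants independent of $\xi$, $n$, $s$ and the control.

*Step 1. A clock.* Define $r>2$ by $r+1/r=1+\sqrt5$, and put

$$r_0=\frac{r^2}{r^2+r+1}<1,\qquad \phi(\tau)=\tfrac12(\tau-r)(\tau-r_0).$$

Then $\phi(r^2)=-r^4\phi(1)$ by the choice of $r_0$. Also $\phi'(r^2)=-r^2\phi'(1)$, since this reduces to $(r+1/r)^2-2(r+1/r)-4=0$. Hence the conditions

$$\varphi_1(t)=\phi(-t)\ \text{ on }[-r^2,-1],\qquad \varphi_1(r^2t)=-r^4\varphi_1(t),\qquad \varphi_1(t)=0\ \text{ for }t\ge0$$

define a $C^1$ function with $|\ddot\varphi_1|\le1$. Put $\varphi_2(t)=r^{-2}\varphi_1(rt)$ and $\varphi_3(t)=t$.

Let $t_j=-r^{2-j}$ and $I_j=[t_j,t_{j+1}]$. Thus $t_2=-1$ and $[-2,-1]\subset I_1$. The negative zeros of $\varphi_1$ are the $t_j$ with $j$ odd, and those of $\varphi_2$ are the $t_j$ with $j$ even. All these zeros are simple. The signs inside $I_j$ are as follows.

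| $j \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\varphi_1$ | + | − | − | + |
| $\varphi_2$ | + | + | − | − |

Consequently, almost everywhere,

$$\ddot\varphi_1=\operatorname{sgn}\varphi_2,\qquad \ddot\varphi_2=-\operatorname{sgn}\varphi_1. \tag{2.5}$$

Choose an integer $L$ with $|\dot\varphi_i|\le L-1$ on $[-2,2]$ for $i=1,2,3$. Set $y_i^*=|\varphi_i|$ on $[-1,1]$, and $y_i^*(t)=|\varphi_i(\pm1)|+L(|t|-1)$ for $1\le\pm t\le2$.

*Step 2. A convex recursion.* Write $F=F^+-F^-$, where the components of $F^\pm$ are maxima of affine functions. After adding one large integer to all these components, we may assume that their values on the cube are positive and differ by a factor of at most 2.

For $X=(X',X'',\eta)\in R^N\times R^N\times R$, define $\hat F^\pm(X)$ by replacing each affine function $l^T\xi+l_0$ in $F^\pm$ by $l^T(X'-X'')+l_0\eta$. Put

$$\Phi(X)=r^{-4}\big(\hat F^+(X),\hat F^-(X),\eta\big),\qquad X_0^*=(\xi,0,1),\qquad X_n^*=\Phi(X_{n-1}^*).$$

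Each component of $\Phi$ is a maximum of linear forms. For $n\ge1$,

$$X_n^*=r^{-4n}\big(F^+(F^{n-1}(\xi)),\,F^-(F^{n-1}(\xi)),\,1\big).$$

Let $\Pi X$ be $r^2/2$ times the first $d$ coordinates of $X'-X''$. Then

$$\Pi X_n^*=\tfrac12t_{2n+1}^2\gamma_n. \tag{2.6}$$

Fix an even integer $k\ge12$ so large that, with $\beta=r^{-k}$, the map $\beta\Phi$ has Lipschitz constant at most $1/4$ in the $\ell^1$ norm. For $n\ge1$ put

$$c_n^*=\sum_{j\ge0}\beta^j\,\mathbf 1^TX_{n+j}^* .$$

These numbers are positive, decreasing and at most $Cr^{-4n}$. Let $c_0^*$ be a fixed integer exceeding $\mathbf 1^TX_0^*+\beta c_1^*$ for all $\xi$.

*Step 3. The system.* The states are:

- the monomials $1,t,\dots,t^k$, where we also write $q_3=t$;
- scalars $q_1,\dot q_1,q_2,\dot q_2,y_1,y_2,y_3,z$;
- two registers $w^n=(X^n,c^n)\in R^{2N+1}\times R$, with superscripts read modulo 2;
- vectors $Y,\dot Y,\ddot Y$ and $E,\dot E,\dots,E^{(k-1)}$ in $R^d$.

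The distinguished coordinates are $\theta=\ddot Y(0)$. The controls are $u_1=\ddot q_1$, $u_2=\ddot q_2$, $\dot y_i$, $\dot z$, $\dot w^n$, $Y^{(3)}$, $E^{(k)}$ and two further scalars $\mu,\nu$. Integers $M$ and $W$ will be fixed in Steps 4 and 5. The polytope $U$ is defined by

$$|u_i|\le1,\qquad |\dot w^n|\le M\big(1-(-1)^nu_i\big)\mathbf 1\qquad(i=1,2;\ n=0,1), \tag{2.7}$$

$$|\dot y_i|\le L,\quad |\dot z|\le\mu\le1,\quad |\dot c^1|\le\nu\le2M,\quad |Y^{(3)}|\le M\mathbf 1,\quad |E^{(k)}|\le M\mathbf 1. \tag{2.8}$$

Introduce the linear forms

$$G_n=y_1+y_2-(-1)^n(q_1+q_2),\qquad H_n=y_1+y_2-(-1)^nq_2+y_3+t .$$

The state constraints are, for $n=0,1$,

$$y_i\pm q_i\ge0\qquad(i=1,2,3), \tag{2.9}$$

$$\Phi(X^{n-1})-X^n\le MG_n\mathbf 1,\qquad \mathbf 1^TX^{n-1}+\beta c^n-c^{n-1}\le MG_n, \tag{2.10}$$

$$|Y-E^{(k-2)}-\Pi X^n|\le MH_n\mathbf 1, \tag{2.11}$$

$$z+t^k\pm E_i/M\ge0\qquad(i=1,\dots,d). \tag{2.12}$$

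They amount to finitely many inequalities of the form (2.3). The cost is

$$J=J_0+\tfrac12\int_{-2}^2\mu\,dt,\qquad J_0=\int_{-2}^2\Big[W(y_1+y_2+y_3)+\tfrac12\nu\Big]dt .$$

At $t=\pm2$ we prescribe $(q_i,\dot q_i)=(\varphi_i,\dot\varphi_i)$, $y_i=y_i^*$, $z=-1$ and $w^1=0$. All the states belonging to $Y$ and $E$ vanish there. Finally, $w^0(-2)=(X_0^*,c_0^*)$ and $w^0(2)=0$.

Only $X_0^*$ depends on $\xi$, and it does so affinely. If $F$ is rational, all the data lie in $\mathbb Q(r)$.

*Step 4. Reference controls.* Given $\bar\gamma\in[0,1]^d$ and $\epsilon\in[0,1/2]$, we construct a control satisfying (2.2). Take

$$q_i=\varphi_i,\qquad y_i=y_i^*,\qquad z=\min(-\epsilon,\,1-|t|),\qquad \mu=|\dot z|,\qquad \nu=|\dot c^1| .$$

For each $n\ge0$, let $w^n=(X_n^*,c_n^*)$ on $[t_{2n},t_{2n+3}]\cap[-2,0)$. Interpolate affinely on the remaining subintervals of $[-2,0)$, and let both registers vanish for $t\ge0$. Then $|w^n|\le Ct^2\mathbf 1$ and $|\dot w^n|\le C|t|\mathbf 1$. The register $w^n$ moves only where $u_1=u_2=-(-1)^n$, so (2.7) holds for large $M$.

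The function $c^1$ rises from $0$ to $c_1^*$ and then decreases to $0$. Hence $J_0$ takes the value

$$J_0^*=W\int_{-2}^2(y_1^*+y_2^*+y_3^*)\,dt+c_1^* .$$

Let $\tilde\gamma(t)$ pass from $\gamma_n$ to $\gamma_{n+1}$ on $[t_{2n+1},t_{2n+3}]$ by a rescaled copy of one fixed smooth monotone step, constant near its ends. Then $t\tilde\gamma'$ and $t^2\tilde\gamma''$ are bounded. Define $\tilde E$ to vanish for $t\ge0$ and to be the $(k-2)$-fold primitive, from $0$, of

$$\tfrac12t^2\big(\bar\gamma-\tilde\gamma(t)\big),\qquad t<0 .$$

Let $\chi$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put

$$Y=\tfrac12\chi t^2\bar\gamma,\qquad E=\chi\tilde E .$$

Then $\theta=\bar\gamma$. For large $M$, (2.8) holds and

$$|E_i(t)|\le Mt^k/4. \tag{2.13}$$

Constraint (2.9) clearly holds. Each scalar inequality in (2.10) and (2.11) has the form $R\le MG$, where $G$ is $G_n$ or $H_n$ and $R$ is a Lipschitz function of $t$ independent of $M$. We claim that $R\le CG$.

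Let $Z$ be the zero set of $G$ in $[-1,0)$. By the sign table, it consists of the intervals $I_{2j}$ if $G=G_n$, and of the points $t_{2j+1}$ if $G=H_n$, where $j\ge1$ and $j\equiv n\pmod 2$. Self-similarity and the simplicity of the zeros give

$$G(t)\ge C^{-1}|t|\min\{|t|,\operatorname{dist}(t,Z)\}\qquad\text{on }[-1,0).$$

On this interval $Y-E^{(k-2)}=\frac12t^2\tilde\gamma$. Hence $|R|\le Ct^2$ and $|\dot R|\le C|t|$. Moreover $R\le0$ on $Z$, by Step 2 and (2.6). This proves the claim on $[-1,0)$.

On $[0,1]$ we have $R=0$ in (2.10), while $|R|\le Ct^2$ and $H_n=2t$ in (2.11). For $1\le\pm t\le2$ we have

$$G(t)\ge G(\pm1)+|t|-1,\qquad R(t)\le R(\pm1)+C(|t|-1).$$

The claim follows. We now fix $M$ so large that all the preceding requirements hold and $R\le MG/2$.

Thus every reference control satisfies (2.9) - (2.11). By (2.13), it can violate (2.12) only where $\frac34t^k<\epsilon$. In particular, for $\epsilon=0$ it is feasible and has cost $J_0^*+1$.

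To obtain strict feasibility, replace $z$ by $1-|t|$, with $\mu=1$, and replace $y_i$ by $y_i^*+(4-t^2)/4$. The control bounds and boundary values are preserved, and all of (2.9) - (2.12) become strict.

*Step 5. A lower bound.* Consider now any control satisfying (2.2). Let $v(t)$ be the sum of the violations of (2.9) - (2.11), and let $V=\int_{-2}^2v\,dt$.

Put $\sigma_i=\operatorname{sgn}\varphi_i$ on $(-1,1)$ and $\sigma_i=0$ elsewhere. Let $p_1=\varphi_2$ and $p_2=-\varphi_1$ on $[-1,2]$, and continue both affinely, as $C^1$ functions, to $[-2,-1]$. They are positive on $[-2,-1)$, because $\phi'(r)>0$, $\phi(1)<0$ and $\phi'(1)<0$.

By (2.5), we have $\ddot p_i=-\sigma_i$ and $\ddot\varphi_i=\operatorname{sgn}p_i$ for $i=1,2$. Two integrations by parts give

$$\int_{-2}^2\sigma_i(q_i-\varphi_i)\,dt=\int_{-2}^2(|p_i|-p_iu_i)\,dt .$$

Define

$$S=\sum_{i=1}^3\int_{-1}^1|y_i-\sigma_iq_i|\,dt+\sum_{i=1}^2\int_{-2}^2(|p_i|-p_iu_i)\,dt .$$

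We have $y_i-\sigma_iq_i\ge-v$. The bound $|\dot y_i|\le L$ gives $y_i\ge y_i^*$ for $|t|\ge1$. Therefore

$$\sum_{i=1}^3\int_{-2}^2(y_i-y_i^*)\,dt\ge S-6V. \tag{2.14}$$

For $n\ge1$ we have $G_n=\sum_{i=1,2}(y_i-\sigma_iq_i)$ on $I_{2n}$. So there is a point $\tau_n$ in the middle third of $I_{2n}$ with

$$|G_n(\tau_n)|+v(\tau_n)\le Cr^{2n}(S+V).$$

Put $\tau_0=-2$. From $\tau_n$ to the midpoint of $I_{2n+1}$ we have $(-1)^np_1\ge r^{-4n}/C$. From there to $\tau_{n+1}$ we have $(-1)^np_2\ge r^{-4n}/C$. For $n=0$ we use instead $p_2\ge1/C$ on all of $[\tau_0,\tau_1]$. Hence (2.7) gives

$$\int_{\tau_n}^{\tau_{n+1}}\|\dot w^n\|\,dt\le Cr^{4n}S\qquad(n\ge0). \tag{2.15}$$

Write $(X_n,c_n)=w^n(\tau_n)$. These vectors are bounded, and $X_0=X_0^*$. Evaluate (2.10) at $\tau_n$ and use (2.15). With $\delta_n=Cr^{4n}(S+V)$, we obtain

$$e_n:=X_n-\Phi(X_{n-1})\ge-\delta_n\mathbf 1,\qquad c_{n-1}\ge\mathbf 1^TX_{n-1}+\beta c_n-\delta_n .$$

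Since $\beta r^4<1$, summing the second inequality yields

$$c_1-c_1^*\ge\sum_{n\ge1}\beta^{n-1}\mathbf 1^T(X_n-X_n^*)-C(S+V).$$

Let $\Delta=\sum_{n\ge1}\beta^{n-1}\|X_n-X_n^*\|$. We have

$$X_n-X_n^*=e_n+\big[\Phi(X_{n-1})-\Phi(X_{n-1}^*)\big].$$

The norms of the brackets, weighted by $\beta^{n-1}$, sum to at most $\Delta/4$. It follows that $\sum\beta^{n-1}\|e_n\|\ge3\Delta/4$. Since $\mathbf 1^Te_n\ge\|e_n\|-C\delta_n$, we conclude that

$$c_1-c_1^*\ge\Delta/2-C_1(S+V),$$

where $C_1$ does not depend on $W$. Also $\frac12\int\nu\,dt\ge c_1$, because $c^1(\pm2)=0$. Fix $W\ge C_1+1$. Then (2.14) gives

$$J_0\ge J_0^*+S+\Delta/2-CV. \tag{2.16}$$

A feasible control has $V=0$ and $z(0)\ge0$, so its cost is at least $J_0^*+1$. The reference controls with $\epsilon=0$ are therefore optimal. This proves (a).

Next suppose that $\mathcal E:=S+\Delta+V\le1$. For $i=1,2$, the subset of $[-2,0]$ where $|p_i|<\delta$ has measure at most

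$$C\sum_{j\ge0}\min(r^{-j},\delta r^j)\le C\delta^{1/2}.$$

On $[-2,0]$ we have $|p_i|-p_iu_i=|p_i|\,|u_i-\ddot\varphi_i|$. Taking $\delta=\mathcal E^{2/3}$ gives

$$\int_{-2}^0|u_i-\ddot\varphi_i|\,dt\le C\mathcal E^{1/3}.$$

Thus $|q_i-\varphi_i|\le C\mathcal E^{1/3}$ on $[-2,0]$, and $y_i-|\varphi_i|$ has $L^1(-1,0)$ norm at most $C\mathcal E^{1/3}$ for $i=1,2,3$.

The functions $y_i-|\varphi_i|$ and $v$ have bounded Lipschitz constants. Hence they are at most $C\mathcal E^{1/6}$ in absolute value on $[-1,0]$. In particular, $|H_n(t_{2n+1})|\le C\mathcal E^{1/6}$. Combining (2.11), (2.15), (2.6) and the definition of $\Delta$, we find for $n\ge1$ that

$$\big\|Y(t)-E^{(k-2)}(t)-\tfrac12t^2\gamma_n\big\|\le C\big(\mathcal E^{1/6}+r^{kn}\mathcal E\big)\qquad\text{at }t=t_{2n+1}. \tag{2.17}$$

*Step 6. Passing to the limit.* Assume that $\gamma_{n+1}-\gamma_n\to0$. Put

$$\ell=s^{-1/(k+1)},\qquad \kappa=\frac1{2(k+1)\log r},\qquad n(s)=\lfloor\kappa\log s\rfloor .$$

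Then $r^{-2n(s)}$ is comparable to $\ell$.

For a control satisfying (2.2), write

$$\max z=-\alpha\ell^k,\qquad \hat E(\lambda)=\frac{E(\ell\lambda)}{M\ell^k}.$$

Since $z(\pm2)=-1$, we have $\alpha\le\ell^{-k}$ and $\frac12\int\mu\,dt\ge1-\alpha\ell^k$. The sum of $\frac12\int\mu\,dt$ and the penalty for (2.12) is therefore at least

$$1+\ell^k\Big[-\alpha+\frac12\sum_{i,\pm}\int_{|\lambda|\le2/\ell}(\alpha-\lambda^k\pm\hat E_i)_+^2\,d\lambda\Big]. \tag{2.18}$$

Equality holds for the reference controls. The function

$$\omega(\alpha)=-\alpha+d\int_R(\alpha-\lambda^k)_+^2\,d\lambda=-\alpha+\text{const}\cdot\alpha_+^{2+1/k}$$

tends to $+\infty$ as $\alpha\to\pm\infty$ and has a unique minimizer $\alpha_0>0$.

Take the reference control with $\epsilon=\alpha_0\ell^k$ and $\bar\gamma=\gamma_{n(s)}$. For each fixed $\lambda<0$ we have $\tilde\gamma(\ell\lambda)-\gamma_{n(s)}\to0$. By dominated convergence, $\hat E\to0$ uniformly on bounded intervals. By (2.13), the integrands in (2.18) are supported in a fixed bounded interval. Hence

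$$P^s\le J_0^*+1+\ell^k\omega(\alpha_0)+o(\ell^k). \tag{2.19}$$

Now let $u^s$ be a penalty path. We use the elementary inequality

$$(f+g)_+^2+(f-g)_+^2\ge2f_+^2+g^2\,1_{\{f\ge0\}} .$$

It shows that the bracket in (2.18) is at least

$$\omega(\alpha)+\frac12\sum_i\int_{\lambda^k\le\alpha}\hat E_i^2\,d\lambda .$$

For any fixed constant $C_2$, the penalty for (2.9) - (2.11) is at least $C_2V-O(1/s)$, by Young's inequality. Note that $1/s=\ell^{k+1}$. Adding these bounds to (2.16) and comparing with (2.19), we get

$$S+\frac\Delta2+V+\ell^k\Big[\omega(\alpha)-\omega(\alpha_0)+\frac12\sum_i\int_{\lambda^k\le\alpha}\hat E_i^2\,d\lambda\Big]=o(\ell^k).$$

All the terms are nonnegative. Thus $\mathcal E=o(\ell^k)$ and $\alpha\to\alpha_0$. Moreover $\hat E\to0$ in $L^2(-\lambda_0,\lambda_0)$, where $\lambda_0=\frac12\alpha_0^{1/k}$.

Since $|\hat E^{(k)}|\le\mathbf 1$, the interpolation inequality for intermediate derivatives shows that $\hat E^{(k-2)}\to0$ uniformly on that interval. In other words,

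$$E^{(k-2)}(t)=o(\ell^2)\qquad\text{for }|t|\le\lambda_0\ell .$$

Fix $j_0$ so large that the three points $t_{2n+1}$, with $n-n(s)=j_0,\ j_0+1,\ j_0+2$, lie in this window. For these $n$ we have $r^{kn}\le C\ell^{-k/2}$. As $k\ge12$, the right side of (2.17) is $o(\ell^2)$. At the three points, therefore,

$$Y(0)+t\dot Y(0)+\tfrac12t^2\theta(u^s)+O(\ell^3)=Y(t)=\tfrac12t^2\gamma_{n(s)}+o(\ell^2).$$

Their mutual distances are comparable to $\ell$. Taking the second divided difference gives $\theta(u^s)=\gamma_{n(s)}+o(1)$. This proves (b) and completes the proof.

The optimal values do not reveal the behaviour of $\theta(u^s)$. Let $J^*$ be the minimum of (2.1) - (2.3). Under the hypothesis of (b), Step 6 also gives

$$P^s=J^*+\big(\omega(\alpha_0)+o(1)\big)s^{-k/(k+1)},$$

and the coefficient $\omega(\alpha_0)$ does not depend on $\xi$.

To apply Theorem 2.1 we need a way of producing piecewise affine maps. Let $Q_1,Q_2,\dots$ be finitely many disjoint closed boxes in $[0,1]^N$, and let an affine map $f_j$ be given on each $Q_j$. For a large integer $\Lambda$, the componentwise maximum

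$$\max_j\big[f_j(\xi)-\Lambda\operatorname{dist}_\infty(\xi,Q_j)\mathbf 1\big] \tag{2.20}$$

agrees with $f_j$ on $Q_j$. Clipping its components to $[0,1]$ gives a piecewise affine map of the cube into itself. It is rational if the data are rational.

Call $\Gamma:[1,\infty)\to[0,1]^d$ *slowly oscillating* if

$$\lim_{s\to\infty}\ \sup_{s\le s'\le2s}\|\Gamma(s')-\Gamma(s)\|=0 .$$

**Theorem 2.2:** For each $d$ there is one system with the following property. For every slowly oscillating $\Gamma:[1,\infty)\to[0,1]^d$ there is an initial state $x_I$ such that (2.1) - (2.3) is strictly feasible and every penalty path satisfies

$$\lim_{s\to\infty}\big[\theta(u^s)-\Gamma(s)\big]=0 .$$

**Proof:** Take $N=d+2$ and write a point of the cube as $(\gamma,h,\zeta)$. Here $\gamma\in[0,1]^d$ is a position, $h$ is a step length, and $\zeta$ stores a list of instructions. An instruction is a pair $(\varepsilon,\vartheta)\in\{-1,1\}^d\times\{1,\frac12\}$. Number the instructions $\iota=0,\dots,Q-1$, where $Q=2^{d+1}$. On the box $2\iota\le2Q\zeta\le2\iota+1$ prescribe

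$$(\gamma,h,\zeta)\mapsto(\gamma+h\varepsilon,\ \vartheta h,\ 2Q\zeta-2\iota).$$

Let $F$ be the clipped extension (2.20), and take the system given by Theorem 2.1. The orbit of

$$\xi=\Big(0,\ 1,\ \sum_{n\ge0}2\iota_n(2Q)^{-n-1}\Big)$$

executes any prescribed list $\iota_0,\iota_1,\dots$, with the position clipped to the cube after each move.

Given $\Gamma$, put $\Gamma_n=\Gamma(e^{n/\kappa})$ and $d_n=\|\Gamma_{n+1}-\Gamma_n\|_\infty$. Then $d_n\to0$. Keep the step length at $2^{-j}$ for at least $2^j$ moves, and until all later $d_n$ are at most $2^{-j-2}$; then halve it. The resulting step lengths $h_n$ decrease to $0$, their sum is infinite, and $d_n\le h_n/2$ for large $n$.

At move $n$, choose each sign in $\varepsilon$ so as to move that coordinate of $\gamma_n$ towards $\Gamma_n$. Clipping does not increase the distance to $\Gamma_n$. Hence $\rho_n=\|\gamma_n-\Gamma_n\|_\infty$ satisfies, for large $n$,

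$$\rho_{n+1}\le\max(\rho_n-h_n,\ h_n)+d_n\le\max\big(\rho_n-\tfrac12h_n,\ \tfrac32h_n\big).$$

Because $\sum h_n=\infty$, for each large $j$ the sequence $\rho_n$ eventually falls to $\frac32h_j$ or below, and it stays there. Thus $\rho_n\to0$.

Since $\gamma_{n+1}-\gamma_n\to0$ and $\Gamma(s)-\Gamma_{\lfloor\kappa\log s\rfloor}\to0$, Theorem 2.1 applies and completes the proof.

We can now determine the possible limit sets. A *continuum* is a nonempty compact connected set.

**Theorem 2.3:** (a) Take any system and any $x_I$ for which (2.2) can be satisfied. The limits of all convergent sequences $\theta(u_j)$, where $u_j$ solves (2.4) for $s=s_j$ and $s_j\to\infty$, form a continuum.

(b) Take the system of Theorem 2.2, any continuum $K\subset[0,1]^d$ and any sequence $v_j\to\infty$. There is an $x_I$ for which (2.1) - (2.3) is strictly feasible and, for every penalty path, both the family $\theta(u^s)$ and the sequence $\theta(u^{v_j})$ have limit set exactly $K$.

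**Proof:** (a) Let $T_s$ be the image under $\theta$ of the solution set of (2.4). The controls satisfying (2.2) form a weakly compact convex set. On it, $P$ is convex in $u$ and jointly continuous in $(u,s)$ for the weak topology.

Hence the sets $T_s$ are nonempty, compact, convex and uniformly bounded, and they depend upper semicontinuously on $s$. It follows that $\bigcup_{s\ge s_0}T_s$ is connected. The closures of these unions form a decreasing family of continua. Their intersection is the set in question, and it is a continuum.

(b) Any two points of $K$ can be joined by a finite chain in $K$ with arbitrarily short steps. Concatenating chains through finer and finer nets gives a sequence $z_j\in K$ with $z_{j+1}-z_j\to0$ and limit set $K$.

Choose a subsequence $v_j'$ of $v_j$ with $v_1'\ge1$ and $v_{j+1}'\ge2v_j'$. Put $\Gamma(s)=z_j$ on $[v_j',v_{j+1}')$, and $\Gamma(s)=z_1$ for $s<v_1'$. This function is slowly oscillating. Its limit set is $K$, both as $s\to\infty$ and along $v_j$. Theorem 2.2 now completes the proof.

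If $K$ has more than one point, no choice of the penalized solutions $u^{v_j}$ converges weakly. So the subsequence in [15, Theorem 2.1] cannot be dropped, whatever sequence of penalty factors is fixed in advance. The boundedness assumed there for the drift is no obstacle: our responses are uniformly bounded, and $Ax$ can be cut off outside a large ball.

## 3. Two Examples

The first example shows that making the penalized solutions unique does not restore convergence. The second uses a different map $F$ in Theorem 2.1.

**Example 3.1:** Let $d=2$ and

$$\Gamma(s)=\tfrac12\big(1+\cos\log\log(s+2),\ \ 1+\sin\log\log(s+2)\big).$$

This curve is slowly oscillating. Take the problem supplied by Theorem 2.2, and let $u^s$ minimize

$$P(u,s)+\frac1s\int_{-2}^2u^Tu\,dt$$

subject to (2.2). The minimizer is unique by strict convexity. Since $U$ is bounded, $u^s$ is a penalty path. Thus $\theta(u^s)$ winds forever around a circle, and every point of that circle is the value of $\theta$ at an optimal control.

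Now restrict the controls to be piecewise constant on a fixed grid on which (2.2) can be met, and evaluate the penalty by a fixed quadrature rule with positive weights. The unique minimizer becomes a bounded semialgebraic function of $s$, so it converges. The rotation cannot persist on any fixed grid of this kind.

**Example 3.2:** Consider a program with finitely many nonnegative integer counters and two real variables $\gamma,h$, initially $0$ and $1$. Besides the usual counter instructions, it may halve $h$, add $h$ to $\gamma$, or subtract $h$ from $\gamma$. Counter programs can simulate Turing machines (cf. [13]), so one such program does the following on input $e$.

For $j=1,2,\dots$ it simulates $j$ steps of the $e$-th Turing machine on the empty tape. If that machine has halted, the program idles forever. Otherwise it halves $h$, adds $h$ to $\gamma$ exactly $2^j$ times, and subtracts it $2^j$ times.

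Encode a counter with value $c$ by $2^{-c}$, and the current instruction by one of finitely many rational points of $[0,1]$. A zero test then distinguishes $\{1\}$ from $[0,\frac12]$. One step of the program is therefore rational and affine on each of finitely many disjoint boxes, and (2.20) extends it to a map $F$.

For every input, $\gamma_{n+1}-\gamma_n\to0$. The sequence $\gamma_n$ is eventually zero if the Turing machine halts. Otherwise it takes the values $0$ and $1$ infinitely often.

Theorem 2.1, with $d=1$, now gives one system with algebraic coefficients for which no algorithm can decide, from the rational vector $\xi$, whether $\theta(u^s)$ converges. All the problems involved are strictly feasible.

## 4. Concluding Remarks

For linear problems with constant coefficients, the limit set of finitely many state coordinates under the quadratic penalty method is a continuum. Within the unit cube nothing more can be said, even if the system is fixed, the problem is strictly feasible and only the initial state varies. The motion itself can be prescribed up to $o(1)$, provided that it is slowly oscillating in the penalty factor.

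The theorems describe the coordinates $\theta$, and not the full set of weak limits of the controls. The construction uses many states and a chain of at least twelve integrators, and we have not tried to make it small. It would be useful to know the least dimension, and the least order of the state constraints, at which divergence can occur.
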